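\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ns}{N^{\sharp}}

\title{Sharp Kullback--Leibler approximation of arbitrary densities\\ by finite Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Kullback--Leibler (KL) error of the best $m$-component Gaussian mixture model (GMM) for an arbitrary density $f$ on $\R^d$. The bound is the sum of a modulus of smoothness of any prescribed order, a local entropy term, and a truncated second moment. It implies that $f$ is KL-approximable if and only if it has finite second moment and $\int f\log_+f<\infty$. It also determines the speed of approximation: every approximable density belongs, after dilation, to a class defined by a modulus and a tail weight, and we find the worst-case error on such classes up to constant factors. For smoothness $\beta>0$ and a moment of order $q\ge2$, the exact order is $m^{-2\beta q/\{d(2\beta+q)\}}$. For tails of type $\exp(-\|x\|^\kappa)$ it is $m^{-2\beta/d}(\log m)^{2\beta/\kappa}$, which improves the known bounds for logarithmic H\"older densities. The upper bounds use isotropic components, and the lower bounds allow arbitrary covariance matrices.
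\end{abstract}

\medskip
\noindent\textbf{Keywords.} Finite Gaussian mixtures; Kullback--Leibler divergence; Jackson inequality; approximation rates; lower bounds

\section{Introduction}\label{sec:intro}

A Gaussian mixture model (GMM) with $m$ components is a density of the form
\[
g(x)=\sum_{j=1}^m\pi_j\,\varphi(x;\mu_j,\Sigma_j),\qquad \pi_j\ge0,\quad\sum_{j=1}^m\pi_j=1,
\]
where $\varphi(\cdot;\mu,\Sigma)$ is the normal density on $\R^d$ with mean $\mu$ and covariance matrix $\Sigma\succ0$. We denote the set of these densities by $\mathcal M_m$. GMMs are usually fitted by likelihood methods \citep{MP}, so their bias at a target density $f$ is measured by
\[
E_m(f)=\inf_{g\in\mathcal M_m}\KL(f\|g),\qquad \KL(f\|g)=\int f\log(f/g)\dd x .
\]
This manuscript asks for which $f$ the Kullback--Leibler (KL) error $E_m(f)$ tends to zero, and how fast.

The first question was studied by \citet{Norets} and \citet{NP}, under continuity and local control of $\log f$. More recently, \citet{Nguyen} proved that a finite second moment is always necessary. He also proved that it is sufficient on two classes: the continuous, strictly positive densities with $\int f\log_+f<\infty$, and a countable-scale extension of the class of \citet{NP}. He showed that these classes miss some approximable densities, and he asked both for a treatment of densities with zeros and for rates under minimal moment and regularity assumptions.

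Known answers to the second question need more structure. For smooth positive densities with a moment of order $q>2$ and integrability conditions on $\nabla\log f$, \citet[Corollary~2.1]{Norets} obtains the order $m^{-1/\{d(2+1/(q-2)+\epsilon)\}}$. Higher smoothness is exploited by \citet{KRV}, \citet{MRM} and \citet{STG}. For locally $\beta$-H\"older targets with tails of exponential type, their constructions give $m^{-2\beta/d}$ times a power of $\log m$. \citet{MWY} prove matching upper and lower bounds for a different problem, in which the target is itself a Gaussian location mixture. Rates in $\mathcal L^p$, such as those of \citet{NNWG}, do not control the KL divergence.

We make three contributions. The first, and the main one, is Theorem~\ref{thm:main}. For \emph{every} density $f$ and all $0<h\le R$, it provides a GMM $g$ with at most $C(R/h)^d$ components such that
\[
\KL(f\|g)\le\Lambda(f,h)+C\,\omega(f,h)+C\,T(f,R).
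\]
Here $\Lambda$ is a local entropy, $\omega$ is a modulus of smoothness of any chosen order $r$, $T$ is a truncated second moment, and $C$ depends only on $d$ and $r$. There is no logarithmic factor in the error or in the number of components.

The second contribution is the resulting characterisation, Theorem~\ref{thm:char}. If $f$ has finite second moment and $\int f\log_+f<\infty$, then $E_m(f)\to0$. Otherwise $E_m(f)=\infty$ for all $m$. This contains the equivalences of \citet{Nguyen} on both of his classes. It is the easier part of the work, and it is close in spirit to the asymptotic tightness of the Shannon lower bound \citep{LZ}.

The third contribution is optimality. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact order of the worst-case error for general moduli and general tail weights, from a bare second moment to compact support. For example, bounded Fisher information and bounded second moment give exactly $m^{-1/d}$. On the class of \citet{MRM}, the upper bound improves from $m^{-2\beta}(\log m)^{3\beta}$ to $m^{-2\beta}(\log m)^{\beta}$.

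Several tools are borrowed. Bias correction by iterated convolution is taken from \citet{KRV}, and local moment matching from \citet{GV01,GV07}. A wide Gaussian protects the tails, as in \citet{Norets} and \citet{Nguyen}. The idea of distributing a budget of Gaussians over many scales appears in \citet{HR}, who allow coefficients of either sign. What we add is a multiscale decomposition with \emph{nonnegative} terms, valid for every density, and a way to pass from it to the KL divergence without losing a logarithm.

Section~\ref{sec:notation} defines the three functionals and gives their basic properties. Section~\ref{sec:main} proves the inequality and the characterisation. Section~\ref{sec:classes} derives rates on classes of targets, and Section~\ref{sec:lower} shows that these rates are exact. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains two elementary lemmas.

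\section{Notation and technical preliminaries}\label{sec:notation}

Densities are finite-valued Borel functions, and $F$ is the probability measure with density $f$. We write $\|x\|$ for the Euclidean norm and $|x|$ for the maximum norm on $\R^d$. Also, $u_+=\max\{u,0\}$, $\log_+u=(\log u)_+$, and $\varphi_\sigma=\varphi(\cdot;0,\sigma^2I_d)$. Translations and differences are denoted by $\tau_ze(x)=e(x+z)$ and $\Delta_ze=\tau_ze-e$. The average of $f$ over $x+[-t,t]^d$ is $\bar f_t(x)$. Grids consist of half-open, axis-aligned cubes.

An integer $r\ge1$ is fixed throughout. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and $r$ and may change from line to line. For $p\in\{2,2r\}$, $a>0$ and $b\in\R$, let
\[
\psi_p(a,b)=\min\{|b|,\,|b|^p/a^{p-1}\},\qquad\psi_p(0,b)=|b|,\qquad N_p(e)=\int\psi_p(f,e)\dd x,
\]
and write $N=N_2$. Thus $N$ measures an error $e$ as a $\chi^2$ distance where $|e|\le f$, and as an $\mathcal L^1$ distance elsewhere.

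\begin{definition}[Smoothness, local entropy and tail]
For $t,R>0$, let
\begin{gather*}
\omega(f,t)=\sup_{|z_1|,\dots,|z_r|\le t}N(\Delta_{z_1}\cdots\Delta_{z_r}f)+\sup_{|z|\le t}N_{2r}(\Delta_zf),\\
\Lambda(f,t)=\int\log_+\!\left(\frac{f}{2^{d+3}\bar f_t}\right)\dd F,\qquad
T(f,R)=\frac1{R^2}\int_{\{|x|>R\}}|x|^2\dd F .
\end{gather*}
\end{definition}

All three quantities are unchanged when $f$, $t$ and $R$ are dilated together. The next lemma collects the rules for computing with $N_p$. Part (i) will be used without comment.

\begin{lemma}\label{lem:N}
The following hold for Borel functions.
\begin{enumerate}
\item $N_p(e)$ is monotone in $|e|$, $N_p(e)\le\|e\|_1$, and $N_p(se)\le\max\{s,s^p\}N_p(e)$ for $s\ge0$. Moreover, $N_p(\max_{i\le n}|e_i|)\le\sum_iN_p(e_i)$ and $N_p(\sum_{i\le n}e_i)\le n^p\sum_iN_p(e_i)$.
\item $N_p(\E e_Z)\le p\,\E N_p(e_Z)$ for a jointly measurable family $(e_z)$ and a random index $Z$. Also, $\psi_p(\sum_ia_i,\sum_ib_i)\le p\sum_i\psi_p(a_i,b_i)$.
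\item $\int(|e|-\eta f)_+\dd x\le\eta^{1-p}N_p(e)$ for $0<\eta\le1$.
\item $N_p(\tau_ze)\le2^{p-1}N_p(e)+2\omega(f,t)$ for $|z|\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and $|\sum_ie_i|\le n\max_i|e_i|$. For (ii), let
\[
\Psi(a,b)=\int_0^{|b|}\min\{1,(s/a)^{p-1}\}\dd s,\qquad\Psi(0,b)=|b|.
\]
Since $\Psi(a,b)=a\Psi(1,b/a)$ and $\Psi(1,\cdot)$ is convex, $\Psi$ is jointly convex and positively homogeneous. Both claims follow from $\psi_p/p\le\Psi\le\psi_p$. For (iii), note that $|b|>\eta a$ implies $\psi_p(a,b)\ge\eta^{p-1}|b|$.

For (iv), put $a=f(x)$, $a'=f(x+z)$ and $b=e(x+z)$. If $a'\le2a$, then $\psi_p(a,b)\le2^{p-1}\psi_p(a',b)$. If $a'>2a$, then
\[
\psi_p(a,b)\le|b|\le\psi_p(a',b)+a',\qquad a'\le2(a'-a)=2\psi_{2r}(a,a'-a).
\]
Integrating over $x$ proves (iv).
\end{proof}

\begin{lemma}\label{lem:omega}
For every density $f$, we have $\omega(f,t)\le2^r+2$ and $\omega(f,t)\to0$ as $t\downarrow0$. Moreover,
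\[
\omega(f,st)\le Cs^C\omega(f,t)\quad(s\ge1),\qquad\omega(f,1)+T(f,R)\ge cR^{-C}\quad(R\ge1).
\]
\end{lemma}

\begin{proof}
We have $\omega(f,t)\le(2^{r-1}+1)\sup_{|z|\le t}\|\Delta_zf\|_1$, which gives the first two claims. Next,
\[
\Delta_{2z_1}\cdots\Delta_{2z_r}f=(\mathrm{id}+\tau_{z_1})\cdots(\mathrm{id}+\tau_{z_r})\Delta_{z_1}\cdots\Delta_{z_r}f .
\]
Expand the product and apply Lemma~\ref{lem:N}(iv) at most $r$ times to each term. Treating $\Delta_{2z}f$ in the same way gives $\omega(f,2t)\le C\omega(f,t)$, and iteration proves the third claim.

For the last claim, we may assume that $F(|x|>R)\le1/4$, since otherwise $T(f,R)>1/4$. If $|z|=3R$, then $\|\Delta_zf\|_1\ge\int_{\{|x|\le R\}}(f-\tau_zf)\dd x\ge1/2$. Lemma~\ref{lem:N}(iii) with $\eta=1/4$ gives $1/4\le4^{2r-1}\omega(f,3R)\le CR^C\omega(f,1)$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}
\item If $\int\|x\|^2\dd F<\infty$ and $\int\log_+f\dd F<\infty$, then $\Lambda(f,t)$ is bounded on $(0,1]$ and tends to zero as $t\downarrow0$.
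\item For every density $f$ and every $t>0$, $\Lambda(f,t)\le4^d\sum_{k\ge0}(k+1)^{4r}\omega(f,2^{-k}t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_k$ be the histogram of $f$ on the grid of side $2^{-k}t$, the grids being nested. Then $\bar f_t\ge2^{-d}P_0$.

(i) Let $A_t=\{f>2^{d+3}\bar f_t\}$. By Lebesgue's differentiation theorem, $F(A_t)\to0$. For $t\le1$, summing over the cubes $Q$ of side $t$ gives $\int(\varphi_1/\bar f_t)\dd F\le(2t)^d\sum_Q\sup_Q\varphi_1\le C$. Since $(\log_+u)^2\le u$, the Cauchy--Schwarz inequality yields
\[
\Lambda(f,t)\le\int_{A_t}\left(\log_+\frac f{\varphi_1}+\log_+\frac{\varphi_1}{\bar f_t}\right)\dd F\le\int_{A_t}\log_+\frac f{\varphi_1}\dd F+CF(A_t)^{1/2}.
\]
The last integrand is $F$-integrable by assumption, which proves (i).

(ii) Let $\eta_k=(k+1)^{-2}$, so that $\sum_k\eta_k<\log8$. We have $P_k\to f$ almost everywhere and $\log u\le\eta_k+(u-1-\eta_k)_+$. Hence, $F$-almost everywhere,
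\[
\log_+\frac f{8P_0}\le\sum_{k\ge0}\left(\frac{P_{k+1}}{P_k}-1-\eta_k\right)_+ .
\]
The $k$th term has the same integral against $f$ as against $P_{k+1}$, and $P_{k+1}\le2^dP_k$. By Jensen's inequality, this integral is at most
\[
2^d\int\bigl(P_{k+1}-(1+\eta_k)P_k\bigr)_+\dd x\le\frac{2^d}{(2^{-k}t)^d}\sum_Q\int_Q\int_Q\bigl(f(y)-(1+\eta_k)f(x)\bigr)_+\dd x\dd y,
\]
where $Q$ has side $2^{-k}t$. After substituting $y=x+z$, Lemma~\ref{lem:N}(iii) bounds the right-hand side by $4^d\eta_k^{1-2r}\omega(f,2^{-k}t)$.
\end{proof}

\section{A universal inequality and the characterisation}\label{sec:main}

We carry out the construction at resolution $h=1$. Fix a density $f$ and $R\ge1$, and suppose that
\[
\eps=\omega(f,1)+T(f,R)<\infty .
\]
By Lemma~\ref{lem:omega},
\begin{equation}\label{eq:eps}
\omega(f,t)\le Ct^C\eps\quad(t\ge1),\qquad1\le CR^C\eps .
\end{equation}
The plan is to split a smoothed version of $f$ into nonnegative pieces at the scales $4^j$. The size of the $j$th piece may be as large as $C^{j^2}\eps$. This growth is harmless, because $C2^{-jd}R^d$ Gaussians reproduce the relevant part of that piece with relative error $C2^{-2^j}$.

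\subsection{A nonnegative multiscale decomposition}

Errors must be controlled locally uniformly, so we define
\[
S_te(x)=\sup_{|y-x|<t}|e(y)|,\qquad\Ns(e)=N(S_1e).
\]
The function $S_te$ is lower semicontinuous, hence Borel. Let $t,A\ge1$, and let $K$ be a kernel with $|K|\le A$ that vanishes outside $\{|z|\le t\}$. Then
\[
S_1S_te\le\max_{z\in\mathbb Z^d,\,|z|\le t+2}\tau_zS_1e,\qquad S_1(K*e)\le A\int_{\{|z|\le t+1\}}|\tau_ze|\dd z .
\]
Lemma~\ref{lem:N}(ii), (iv) and \eqref{eq:eps} therefore give
\begin{equation}\label{eq:sup}
\Ns(S_te)\le Ct^C\{\Ns(e)+\eps\},\qquad\Ns(K*e)\le CA^2t^C\{N(e)+\eps\}.
\end{equation}

For $j\ge0$, let $\sigma_j=4^j$ and $\ell_j=8^j$. Let $\gamma_j$ be the density obtained by restricting $\varphi_{\sigma_j}$ to $\{|z|<\ell_j\}$ and renormalising. With $\delta$ the unit mass at the origin, define
\[
D_j=\sum_{i=0}^{r-1}(\delta-\gamma_j)^{*i},\qquad K_j=\gamma_0*D_0*\cdots*D_j,\qquad b_j=K_j*f .
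\]
The signed measure $D_j$ has total mass one and total variation at most $2^r$, and it is supported in $\{|z|\le r\ell_j\}$. Hence $\int K_j=1$, $|K_j|\le C^{j+1}$, and $K_j$ vanishes outside $\{|z|\le3r\ell_j\}$. Each $b_j$ is bounded and integrable, but it may take negative values.

\begin{lemma}\label{lem:linear}
We have $N(b_0-f)\le2\eps$, and for $j\ge1$ the residual $\rho_j=b_{j-1}-\gamma_j*b_j$ satisfies $\Ns(\rho_j)\le C^j\eps$. Moreover, for $j\ge0$ there is a function $O_j\ge0$ with $\|O_j\|_1\le C^{j+1}\eps$ such that
\begin{equation}\label{eq:osc}
|b_j(y)-f(x)|\le\tfrac12f(x)+O_j(x)\qquad\text{whenever }|y-x|\le3\ell_j .
\end{equation}
For $j=0$, inequality \eqref{eq:osc} also holds with $\bar f_1$ in place of $b_0$.
\end{lemma}

\begin{proof}
Let $e_j=(\delta-\gamma_j)^{*r}*f$. Then $e_j=(-1)^r\E\Delta_{Z_1}\cdots\Delta_{Z_r}f$, where the $Z_i$ are independent with density $\gamma_j$. So $N(e_j)\le2\omega(f,\ell_j)$ by Lemma~\ref{lem:N}(ii). The identity $\gamma_j*D_j=\delta-(\delta-\gamma_j)^{*r}$ gives $f-b_0=e_0$ and $\rho_j=K_{j-1}*e_j$. The first two claims now follow from \eqref{eq:eps} and \eqref{eq:sup}.

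Let $U$ be uniform on $\{|z|\le6r\ell_j\}$. For $|y-x|\le3\ell_j$,
\[
|b_j(y)-f(x)|=\left|\int K_j(y-x-z)\Delta_zf(x)\dd z\right|\le A_j\,\E|\Delta_Uf(x)|,
\]
where $1\le A_j\le C^{j+1}$. If we take $A_0\ge(6r)^d$, the same bound holds for $\bar f_1$. Thus \eqref{eq:osc} holds with $O_j=A_j\E\{|\Delta_Uf|-f/(2A_j)\}_+$. Finally, Lemma~\ref{lem:N}(iii) gives $\|O_j\|_1\le(2A_j)^{2r}\omega(f,6r\ell_j)\le C^{j+1}\eps$.
\end{proof}

Let $J$ be the least positive integer with $\ell_J\ge R$, so that $\ell_J\le8R$.

\begin{proposition}[Nonnegative decomposition]\label{prop:decomp}
Let $u_0=(b_0)_+$. There are nonnegative integrable functions $v_0,w_1,\dots,w_J$ such that
\[
u_0=v_0+\sum_{j=1}^J\gamma_j*w_j,\qquad\Ns(u_0-b_0)+\Ns(v_0)\le C\eps,\qquad N(w_j)\le C^{j^2}\eps .
\]
\end{proposition}

\begin{proof}
We construct bounded Borel functions $u_j\ge0$ that are close to $b_j$ and satisfy $\gamma_j*u_j\le u_{j-1}$. Given $u_{j-1}$, put $\xi_j=S_{\ell_j}(\gamma_j*b_j-u_{j-1})$ and
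\begin{equation}\label{eq:uj}
u_j(y)=\begin{cases}b_j(y)-\xi_j(y),&\text{if }\inf_{|y'-y|<2\ell_j}b_j(y')\ge\xi_j(y),\\0,&\text{otherwise.}\end{cases}
\end{equation}
The infimum is upper semicontinuous in $y$, so $u_j$ is Borel. Also $0\le u_j\le|b_j|$.

We first check that $\gamma_j*u_j\le u_{j-1}$. Fix $x$, let $Q=\{y:|y-x|<\ell_j\}$, and let $s=|\gamma_j*b_j-u_{j-1}|(x)$. Then $\xi_j\ge s$ on $Q$. If $u_j$ vanishes on $Q$, then $\gamma_j*u_j(x)=0$. Otherwise the first case of \eqref{eq:uj} holds at some $y\in Q$, which forces $b_j\ge\xi_j(y)\ge s$ on all of $Q$. Hence $u_j\le b_j-s$ at every point of $Q$, whichever case of \eqref{eq:uj} holds there. Therefore $\gamma_j*u_j(x)\le\gamma_j*b_j(x)-s\le u_{j-1}(x)$.

We next bound $a_j=\Ns(u_j-b_j)$. By \eqref{eq:osc}, $S_1(u_0-b_0)\le O_0$, so $a_0\le C\eps$. Let $j\ge1$ and $|y-x|<1$. In the first case of \eqref{eq:uj}, $|u_j-b_j|(y)=\xi_j(y)$. In the second case, some $y'$ with $|y'-x|\le3\ell_j$ has $b_j(y')<\xi_j(y)$. Applying \eqref{eq:osc} at $y'$ and then at $y$ gives
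\[
\tfrac12f(x)\le\xi_j(y)+O_j(x),\qquad|u_j-b_j|(y)\le\tfrac32f(x)+O_j(x)\le3\xi_j(y)+4O_j(x).
\]
Thus $S_1(u_j-b_j)\le3S_1\xi_j+4O_j$. Since $\gamma_j*b_j-u_{j-1}=(b_{j-1}-u_{j-1})-\rho_j$, it follows from \eqref{eq:sup} and Lemma~\ref{lem:linear} that $a_j\le C^j(a_{j-1}+\eps)$. By induction, $a_j\le C^{j^2}\eps$ for $j\ge1$.

Now define
\[
v_{j-1}=u_{j-1}-\gamma_j*u_j=(u_{j-1}-b_{j-1})+\rho_j+\gamma_j*(b_j-u_j)\ge0 .
\]
Because $|\gamma_j*e|\le S_{\ell_j}e$, \eqref{eq:sup} gives $\Ns(v_{j-1})\le C^{j^2}\eps$. Put
\[
w_j=\gamma_1*\cdots*\gamma_{j-1}*v_j\quad(1\le j<J),\qquad w_J=\gamma_1*\cdots*\gamma_{J-1}*u_J,
\]
where an empty convolution is $\delta$. Iterating $u_{j-1}=v_{j-1}+\gamma_j*u_j$ gives the decomposition. For $j<J$, $w_j$ is an average of translates of $v_j$ by at most $\ell_j$. Hence $N(w_j)\le C^{j^2}\eps$ by Lemma~\ref{lem:N}(ii), (iv) and \eqref{eq:eps}. For $j=J$, \eqref{eq:eps} gives $N(w_J)\le\|w_J\|_1\le\|u_0\|_1\le2^r\le C^J\eps$.
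\end{proof}

\subsection{Discretisation}

By a \emph{Gaussian sum} we mean a finite combination of isotropic Gaussian densities with nonnegative coefficients.

\begin{lemma}\label{lem:cube}
Let $j\ge1$, and let $w\ge0$ be integrable and vanish outside a cube of side $\sigma_j$. There is a Gaussian sum $G$ with at most $2^{jd}$ terms such that
\[
S_1(G-\gamma_j*w)\le C2^{-2^j}\varphi_{3\sigma_j}*w .
\]
\end{lemma}

\begin{proof}
Let $n=2^j$. Translate and rescale so that the cube lies in $Q=[-1/2,1/2]^d$. Then $\gamma_j$ becomes the renormalised restriction $\gamma$ of $\varphi_1$ to $\{|x|<n\}$, and the radius of the supremum becomes $1/\sigma_j\le1$. The Gaussian tail bound gives $|\gamma-\varphi_1|(x)\le Ce^{-n^2/4}e^{-\|x\|^2/4}$. Hence
\[
|\gamma-\varphi_1|(x-y)\le C2^{-n}\varphi_2(x)\qquad(y\in Q).
\]
For $y\in Q$, consider the entire function $\zeta\mapsto\varphi_1(x)\exp(\zeta x^\top y-\zeta^2\|y\|^2/2)$. It equals $\varphi_1(x-y)$ at $\zeta=1$, and on the circle $|\zeta|=2$ its modulus is at most $C\varphi_1(x)e^{\sqrt d\|x\|}\le C\varphi_2(x)$. Its $k$th Taylor coefficient is a polynomial in $y$ of degree at most $k$. By Cauchy's estimates, $\varphi_1(x-y)$ differs on $Q$ from a polynomial in $y$ of degree less than $n$ by at most $C2^{-n}\varphi_2(x)$.

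Lemma~\ref{lem:cara} gives a positive measure $\nu$ on $Q$, with at most $n^d$ atoms, whose moments of degree less than $n$ equal those of $w$. Then $G=\varphi_1*\nu$ satisfies $|G-\gamma*w|\le C2^{-n}\|w\|_1\varphi_2$. The result follows because $\varphi_2(x')\le C\varphi_3(x-y)$ for $|x'-x|\le1$ and $y\in Q$.
\end{proof}

\begin{proposition}\label{prop:G}
There is a Gaussian sum $G$ with at most $CR^d$ terms such that $\Ns(G-b_0)\le C\eps$.
\end{proposition}

\begin{proof}
Let $R'=R+\ell_J+3r+2\le CR$. For $1\le j\le J$, let $w_j'$ be the restriction of $w_j$ to those cubes of the grid of side $\sigma_j$ that meet $\{|x|\le R'\}$. Since $\sigma_j\le8R$, there are at most $C4^{-jd}R^d$ such cubes. Apply Lemma~\ref{lem:cube} on each of them, and let $G_j$ be the sum of the results. Then $G=\sum_jG_j$ has at most $CR^d\sum_j2^{-jd}\le CR^d$ terms, and
\[
G-b_0=e-v-v_0+(u_0-b_0),\qquad e=\sum_j(G_j-\gamma_j*w_j'),\quad v=\sum_j\gamma_j*(w_j-w_j').
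\]
By Proposition~\ref{prop:decomp}, it remains to bound $\Ns(e)$ and $\Ns(v)$.

Let $Z$ be standard normal on $\R^d$. Lemma~\ref{lem:N}(ii), (iv) and \eqref{eq:eps} give
\[
N(\varphi_{3\sigma_j}*w_j)\le C\{N(w_j)+\E\,\omega(f,3\sigma_j|Z|)\}\le C^{j^2}\eps .
\]
Moreover, $S_1e\le C\sum_j2^{-j}\{2^{j-2^j}\varphi_{3\sigma_j}*w_j\}$ and $2^{j-2^j}\le1$. Lemma~\ref{lem:N}(ii), with weights $2^{-j}$ and the remaining weight on the zero function, yields
\[
\Ns(e)\le C\sum_{j\ge1}2^{-2^j}C^{j^2}\eps\le C\eps .
\]
Finally, $0\le v\le|b_0|$, and $v$ vanishes on $\{|x|\le R'-\ell_J\}$. Therefore $S_1v$ vanishes on $\{|x|\le R+3r+1\}$ and is at most $C\int_{\{|z|\le3r+1\}}\tau_zf\dd z$ everywhere. It follows that $\Ns(v)\le\|S_1v\|_1\le CF(|x|>R)\le C\eps$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Universal KL inequality]\label{thm:main}
There is a constant $C_0=C_0(d,r)\ge1$ with the following property. For every density $f$ on $\R^d$ and all $0<h\le R$, there is a GMM $g$ with at most $C_0(R/h)^d$ isotropic components such that
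\[
\KL(f\|g)\le\Lambda(f,h)+C_0\{\omega(f,h)+T(f,R)\}.
\]
\end{theorem}

\begin{proof}
By dilation we may take $h=1$, and we may assume that $\eps<\infty$. Let $G$ be as in Proposition~\ref{prop:G}. We add mass of order $\eps$ to $G$ at the places where it falls far below $\bar f_1$.

Let $V=\{S_1(G-b_0)-f/4\}_+$. By Lemma~\ref{lem:N}(iii), $\|V\|_1\le C\eps$. For $|y-x|<1$, Lemma~\ref{lem:linear} gives
\[
G(y)\ge\tfrac14f(x)-O_0(x)-V(x),\qquad\bar f_1(y)\le\tfrac32f(x)+O_0(x),
\]
and so $\bar f_1(y)-6G(y)\le7O_0(x)+6V(x)$. For each cube $Q$ of the unit grid, with centre $c_Q$, let $\alpha_Q=\sup_Q(\bar f_1-6G)_+$. Integrating over $x\in Q$ and summing, we obtain
\[
\sum_Q\alpha_Q\le7\|O_0\|_1+6\|V\|_1\le C\eps .
\]
Let $\mathcal Q$ consist of the cubes that meet $\{|x|\le R\}$ or satisfy $\alpha_Q>\eps R^{-d}$. There are at most $CR^d$ of them. Define
\[
\widetilde G=G+\sum_{Q\in\mathcal Q}\alpha_Q\varphi_1(\cdot-c_Q)+\eps\varphi_R .
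\]
This Gaussian sum has at most $CR^d$ terms. Since $\|\widetilde G-G\|_1\le C\eps$, Proposition~\ref{prop:G} and Lemma~\ref{lem:linear} give $N(\widetilde G-f)\le C\eps$.

On a cube of $\mathcal Q$, we have $\bar f_1\le6G+\alpha_Q\le C\widetilde G$. Every other cube lies in $\{|x|>R\}$, and on it $\bar f_1\le6G+\eps R^{-d}$. Hence, for a constant $C_1\ge1$,
\[
\bar f_1\le C_1e^{\theta}\widetilde G\quad\text{on }\R^d,\qquad\theta(x)=\frac{d|x|^2}{2R^2}\mathbf 1_{\{|x|>R\}} .
\]
Let $g=\widetilde G/\int\widetilde G$. Using $\log u\le u-1$, and then Lemma~\ref{lem:log} with $M=2^{d+3}C_1$, we conclude that
\begin{align*}
\KL(f\|g)&\le\int\left(f\log\frac f{\widetilde G}-f+\widetilde G\right)\dd x
\le CN(\widetilde G-f)+\int\log_+\frac f{M\widetilde G}\dd F\\
&\le C\eps+\Lambda(f,1)+\tfrac d2T(f,R).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Complete characterisation]\label{thm:char}
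Let $f$ be any density on $\R^d$. If
\begin{equation}\label{eq:char}
\int\|x\|^2f(x)\dd x<\infty\qquad\text{and}\qquad\int f(x)\log_+f(x)\dd x<\infty,
\end{equation}
then $E_m(f)\to0$. Otherwise $E_m(f)=\infty$ for every $m$.
\end{theorem}

\begin{proof}
Under \eqref{eq:char}, let $h\downarrow0$ and $R\to\infty$ in Theorem~\ref{thm:main}, and use Lemmas~\ref{lem:omega} and~\ref{lem:Lambda}(i).

Conversely, suppose that $\KL(f\|g)<\infty$ for a finite GMM $g$. Since $f\log_+(g/f)\le g$, the function $\log_+(f/g)$ is $F$-integrable. So is $\log_+f$, because $g$ is bounded. The necessity of the second moment is due to \citet[Theorem~3.4]{Nguyen}. It follows by integrating Young's inequality $a\|x\|^2f\le f\log_+(f/g)+e^{a\|x\|^2}g$, with $a>0$ small enough that the last term is integrable.
\end{proof}

\begin{remark}
The entropy condition in \eqref{eq:char} holds on the finite log-moment class of \citet{Nguyen} by definition, and on his support-aware classes by his Proposition~4.18. His Theorems~4.2, 4.12 and~4.20 are therefore special cases of Theorem~\ref{thm:char}, as is the approximability of his fat Cantor example.
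\end{remark}

\section{Rates on classes of targets}\label{sec:classes}

\subsection{General moduli and tail weights}

\begin{definition}\label{def:class}
A \emph{modulus} is a nondecreasing function $\Omega:(0,1]\to(0,\infty)$ such that $\Omega(0+)=0$, $\Omega(1)\ge1$, and $\Omega(t)/t^{2r}$ is nonincreasing. Such a function is continuous. A \emph{tail weight} is a function $W:[0,\infty)\to[0,\infty]$ such that $W(0)=0$, $W(1)=1$, and $W(t)/t^2$ is nondecreasing. Let $\mathcal F(\Omega,W)$ be the class of densities with
\[
\omega(f,t)+\Lambda(f,t)\le\Omega(t)\quad(0<t\le1),\qquad\int W(|x|)\dd F\le2,
\]
and let
\[
\mathcal R_m=\inf_{1\le R\le m^{1/d}}\left\{\Omega(Rm^{-1/d})+\frac1{W(R)}\right\}.
\]
\end{definition}

\begin{remark}
These classes exhaust the approximable densities. If $f$ satisfies \eqref{eq:char}, dilate it so that $\int|x|^2\dd F\le2$. By Lemmas~\ref{lem:omega} and~\ref{lem:Lambda}(i), for any $A\ge1$ the function
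\[
\Omega(t)=At^{2r}+\sup_{0<u\le1}\min\{1,(t/u)^{2r}\}\{\omega(f,u)+\Lambda(f,u)\}
\]
is a modulus, and $f\in\mathcal F(\Omega,W)$ with $W(t)=t^2$.
\end{remark}

\begin{theorem}[Upper bound]\label{thm:upper}
For every modulus $\Omega$, every tail weight $W$ and every $m\ge C_0$,
\[
\sup_{f\in\mathcal F(\Omega,W)}E_m(f)\le C\mathcal R_m .
\]
\end{theorem}

\begin{proof}
Fix $f$ in the class and $1\le R\le m^{1/d}$. The monotonicity of $W(t)/t^2$ gives $T(f,R)\le2/W(R)$. Let $h=\min\{1,R(C_0/m)^{1/d}\}$, so that $\Omega(h)\le C\Omega(Rm^{-1/d})$. If $h<1$, then Theorem~\ref{thm:main} gives $E_m(f)\le C\{\Omega(h)+1/W(R)\}$. If $h=1$, we apply that theorem with both parameters equal to one and obtain $E_m(f)\le C\{\Omega(1)+2\}\le C\Omega(h)$.
\end{proof}

For $\Omega(t)=At^{2\beta}$ with $0<\beta\le r$, balancing the two terms in $\mathcal R_m$ gives the following orders as $m\to\infty$. The implied constants depend on the parameters of $\Omega$ and $W$.
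\begin{equation}\label{eq:rates}
\mathcal R_m\asymp
\begin{cases}
m^{-2\beta q/\{d(2\beta+q)\}},&W(t)=t^q,\quad q\ge2,\\
m^{-2\beta/d}(\log m)^{2\beta/\kappa},&W(t)=t^2e^{t^\kappa-1},\quad\kappa>0,\\
m^{-2\beta/d},&W(t)=\infty\text{ for }t>1 .
\end{cases}
\end{equation}
The respective radii are $R=m^{2\beta/\{d(2\beta+q)\}}$, $R\asymp(\log m)^{1/\kappa}$, and $R\downarrow1$.

\subsection{Square-root smoothness and Fisher information}

We now relate $\omega$ and $\Lambda$ to familiar conditions. In the rest of this section, constants may also depend on $\beta$.

\begin{proposition}\label{prop:sqrt}
If $r=1$, then $\omega(f,t)$ lies between $2$ and $12$ times $\sup_{|z|\le t}\|\Delta_z\sqrt f\|_2^2$. In particular, if $0<\beta\le1$ and $\|\Delta_z\sqrt f\|_2^2\le L|z|^{2\beta}$ for all $z$, then $\omega(f,t)+\Lambda(f,t)\le CLt^{2\beta}$ for all $t>0$.
\end{proposition}

\begin{proof}
Let $a,b\ge0$ be distinct. The ratio $\psi_2(a,b-a)/(\sqrt b-\sqrt a)^2$ equals $(\sqrt a+\sqrt b)^2/a$ if $b\le2a$, and $(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$ otherwise. Both values lie in $[1,6]$. The bound on $\Lambda$ follows from Lemma~\ref{lem:Lambda}(ii).
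\end{proof}

\begin{corollary}\label{cor:fisher}
Suppose that $\sqrt f$ is weakly differentiable and that $I(f)=4\int\|\nabla\sqrt f\|^2\dd x<\infty$. Then, for $m\ge C_0(d,1)$,
\[
E_m(f)\le C\left(I(f)\int\|x\|^2\dd F\right)^{1/2}m^{-1/d}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:sqrt} applies with $\beta=1$ and $L=dI(f)/4$. With $h=R(C_0/m)^{1/d}$, Theorem~\ref{thm:main} gives $E_m(f)\le C\{I(f)R^2m^{-2/d}+R^{-2}\int\|x\|^2\dd F\}$. Now minimise over $R>0$.
\end{proof}

\begin{remark}
Since $\|\Delta_z\sqrt f\|_2^2\le\|\Delta_zf\|_1$, every density of bounded variation satisfies the hypothesis of Proposition~\ref{prop:sqrt} with $\beta=1/2$. This includes the unconditional densities in \citet[Corollary~2.1(iii)]{Norets}. For them, \eqref{eq:rates} improves the exponent from $1/\{d(2+1/(q-2)+\epsilon)\}$ to $1/\{d(1+1/q)\}$, and it also allows $q=2$.
\end{remark}

\subsection{Locally H\"older and logarithmic H\"older classes}

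For a multi-index $k$, write $|k|_1=k_1+\dots+k_d$.

\begin{proposition}\label{prop:holder}
Let $0<\beta\le r$, and let $H\ge1$ be a finite Borel function on $\{f>0\}$. Suppose that, whenever $f(x)>0$, there are coefficients with $|c_k(x)|\le H(x)^{|k|_1}$ such that
\[
\Biggl|\frac{f(x+z)}{f(x)}-1-\sum_{1\le|k|_1<\beta}c_k(x)z^k\Biggr|\le\{H(x)|z|\}^\beta\qquad\text{for }|z|\le1/H(x).
\]
Then $\omega(f,t)+\Lambda(f,t)\le Ct^{2\beta}\int H^{2\beta}\dd F$ for all $t>0$.
\end{proposition}

\begin{proof}
If $f(x)>0$ and $H(x)|z|\le1$, then $|\Delta_zf(x)|\le C\{H(x)|z|\}^{\min\{\beta,1\}}f(x)$. Choose $c_0\in(0,1]$ so that this bound is at most $f(x)/2$ when $H(x)|z|\le c_0$. Let $\Gamma=\{f>0,\ rtH\le c_0\}$. By Markov's inequality, $F(\Gamma^c)\le Ct^{2\beta}\int H^{2\beta}\dd F$.

Differences of order $r$ annihilate polynomials of degree less than $\beta$, and $2r\min\{\beta,1\}\ge2\beta$. Hence, on $\Gamma$, both integrands in $\omega(f,t)$ are at most $C(tH)^{2\beta}f$. On $\Gamma^c$, each is bounded by a sum of at most $2^r$ terms $f(x+z)$ with $|z|\le rt$. If $x+z\in\Gamma$, then $f(x+z)\le2f(x)$. Splitting according to whether $x+z\in\Gamma$, we get $\int_{\Gamma^c}f(x+z)\dd x\le3F(\Gamma^c)$. This bounds $\omega$, and Lemma~\ref{lem:Lambda}(ii) then bounds $\Lambda$.
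\end{proof}

\begin{remark}\label{rem:holder}
Under conditions (1) and (7) of \citet{STG}, with H\"older envelope $L$, Taylor's theorem verifies the hypothesis with
\[
H=C'\Bigl\{1+(L/f)^{1/\beta}+\sum_{1\le|k|_1<\beta}|\partial^kf/f|^{1/|k|_1}\Bigr\},
\]
where $C'$ depends on the parameters of their class. Under the logarithmic H\"older conditions (4) and (6) of \citet{MRM}, which follow \citet{KRV}, we exponentiate the expansion of $\log f$ and take $H=C'\{1+L^{1/\beta}+\sum_{1\le k<\beta}|(\log f)^{(k)}|^{1/k}\}$. In both cases the assumptions give $\int H^{2\beta}\dd F<\infty$.

For $d=1$ and Gaussian tails, \citet[Theorem~2]{MRM} reach error $O(\sigma^{2\beta})$ with $O(\sigma^{-1}|\log\sigma|^{3/2})$ components. By \eqref{eq:rates}, $O(\sigma^{-1}|\log\sigma|^{1/2})$ components suffice. For tails $\exp(-b\|x\|^\kappa)$, the proof of \citet[Theorem~4]{STG} reaches error $O(\sigma^{2\beta}|\log\sigma|^2)$ with $O(\sigma^{-d}|\log\sigma|^{d+d/\kappa})$ components. We reach $O(\sigma^{2\beta})$ with $O(\sigma^{-d}|\log\sigma|^{d/\kappa})$ components. Those constructions use a common variance, whereas ours uses several.
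\end{remark}

\section{Extremal examples}\label{sec:lower}

A lower bound has to deal with elongated components, each of which can pass through many bumps of the target. The next lemma shows that, whatever its covariance matrix, a component cannot concentrate on a bump away from its mean. Let $B(z,s)$ denote the open Euclidean ball, and set $\vartheta=5^{1-d}/16$.

\begin{lemma}\label{lem:ray}
If $\phi$ is a Gaussian density with mean $\mu\notin B(z,s/2)$, then
\[
\int_{B(z,\vartheta s)}\phi\dd x\le\frac12\int_{B(z,s/2)}\phi\dd x .
\]
\end{lemma}

\begin{proof}
Take $s=1$ and use polar coordinates about $\mu$. Suppose that the ray $\mu+tu$, with $\|u\|=1$, lies in $B(z,\vartheta)$ exactly for $t\in(a,b)$. Then $b-a\le2\vartheta\le1/4$ and $a\ge3/8$, and the segment $t\in(a-1/4,a)$ lies in $B(z,1/2)$. Since $\phi$ decreases along the ray and $(a+1/4)/(a-1/4)\le5$,
\[
\int_a^b\phi(\mu+tu)t^{d-1}\dd t\le8\vartheta\,5^{d-1}\int_{a-1/4}^a\phi(\mu+tu)t^{d-1}\dd t .
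\]
The constant equals $1/2$, and integration over $u$ completes the proof.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a constant $A_0=A_0(d,r)$ such that, for every modulus with $\Omega(1)\ge A_0$, every tail weight $W$ and every $m\ge1$,
\[
\sup_{f\in\mathcal F(\Omega,W)}E_m(f)\ge c\min\{1,\mathcal R_m\}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\min\{1,\mathcal R_m\}/2$. We first choose $R\in[1,m^{1/d}]$ such that
\begin{equation}\label{eq:R}
\Omega(Rm^{-1/d})\ge\lambda,\qquad1/W(R)\ge\lambda .
\end{equation}
If $\Omega(m^{-1/d})\ge\lambda$, take $R=1$. Otherwise, continuity gives an $R$ with $\Omega(Rm^{-1/d})=\lambda$, and then $1/W(R)\ge\mathcal R_m-\lambda\ge\lambda$.

Write $\Theta=\omega+\Lambda$. Fix a density $\chi=\chi_0^{2r}$, where $\chi_0\ge0$ is smooth and supported in $B(0,1/2)$. For $|k|_1\le r$ we have $|\partial^k\chi|\le C\chi_0^{2r-|k|_1}$, and $\chi_0(x+z)\le2\chi_0(x)$ when $|z|\le c\chi_0(x)$. By Taylor's theorem, Proposition~\ref{prop:holder} applies with $\beta=r$ and $H=C/\chi_0$. Hence $\Theta(\chi,t)\le Ct^{2r}$ for all $t>0$. Also, Lemma~\ref{lem:N}(ii) and the joint convexity of $(a,b)\mapsto a\log_+(a/b)$ show that convex combinations of densities satisfy
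\begin{equation}\label{eq:convex}
\Theta\Bigl(\sum_i\pi_if_i,t\Bigr)\le2r\sum_i\pi_i\Theta(f_i,t).
\end{equation}

Let $n=\lceil(2m)^{1/d}\rceil$ and $s=R/n$, so that $Rm^{-1/d}/3\le s\le Rm^{-1/d}\le1$. Divide $[0,R]^d$ into $n^d$ cells of side $s$ with centres $z_i$. Let $f_0$ be a translate of $\chi$ supported in $[-1,0]^d$. For $\alpha\in(0,1]$, define
\[
f_\star(x)=\frac1{(n\vartheta s)^d}\sum_{i=1}^{n^d}\chi\!\left(\frac{x-z_i}{\vartheta s}\right),\qquad f=(1-\alpha)f_0+\alpha f_\star .
\]

We now choose $\alpha$ so that $f\in\mathcal F(\Omega,W)$. By \eqref{eq:convex} and dilation, $\Theta(f_\star,t)\le C(t/s)^{2r}$. If $s\le t\le1$ and $x\in[0,R]^d$, then $x+[-t,t]^d$ contains at least $\max\{1,t/s-2\}^d\ge(t/(3s))^d$ whole cells. The average of $f_\star$ over this cube is thus at least $(6R)^{-d}$, while $f_\star\le CR^{-d}$. Together with $\omega\le2^r+2$, this gives $\Theta(f_\star,t)\le C$ for such $t$. Consequently, for a constant $C_2\ge1$,
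\[
\Theta(f,t)\le C_2\bigl[t^{2r}+\alpha\min\{1,(t/s)^{2r}\}\bigr]\qquad(0<t\le1).
\]
Set $A_0=2C_2$ and $\alpha=\min\{\Omega(s)/A_0,\,1/W(R)\}$. Every modulus satisfies $\Omega(t)\ge\Omega(1)t^{2r}$ and $\Omega(t)\ge\Omega(s)\min\{1,(t/s)^{2r}\}$, so $\Theta(f,t)\le\Omega(t)$. Also $\int W(|x|)\dd F\le1+\alpha W(R)\le2$. Thus $f$ belongs to the class. Moreover, $\alpha\ge c\lambda$, by \eqref{eq:R} and $\Omega(s)\ge3^{-2r}\Omega(Rm^{-1/d})$.

Finally, let $g\in\mathcal M_m$, with associated measure $P$. The $n^d\ge2m$ balls $B(z_i,s/2)$ are disjoint, so at least half of them contain no component mean. Let $V$ be the union of those that contain none, and let $U$ be the union of the concentric balls of radius $\vartheta s$. Then $\pi=F(U)=F(V)\ge\alpha/2$, whereas Lemma~\ref{lem:ray} gives $P(U)\le P(V)/2$. By Jensen's inequality on $U$ and on $V^c$,
\[
\KL(f\|g)\ge\pi\log2+\left\{\pi\log\frac\pi{P(V)}+(1-\pi)\log\frac{1-\pi}{1-P(V)}\right\}\ge\frac{\alpha\log2}2\ge c\lambda .\qedhere
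\]
\end{proof}

\begin{remark}
If $\Omega(1)\ge A_0$, then Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case error is comparable to $\mathcal R_m$ for all large $m$, with constants that depend only on $d$ and $r$. In particular, the three orders in \eqref{eq:rates} are exact when $A\ge A_0$. For $r=\beta=1$, Proposition~\ref{prop:sqrt} and the difference-quotient criterion for Sobolev functions give $I(f)\le CA$ on the class. The order $m^{-1/d}$ in Corollary~\ref{cor:fisher} is therefore exact as well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

One inequality, valid for every density, settles which targets finite GMMs can approximate in KL divergence and gives the exact worst-case rates on a family of classes that covers all such targets. This answers the first two questions raised in the conclusion of \citet{Nguyen}.

The optimality proved here concerns the classes $\mathcal F(\Omega,W)$. An individual density can be much easier to approximate, and we do not claim matching lower bounds on the smaller H\"older classes of Remark~\ref{rem:holder}. We have not tracked the dependence of the constants on the dimension. Nor have we treated the third question of \citet{Nguyen}, on conditional densities, where an analogue of Theorem~\ref{thm:main} would also have to account for the gating functions.

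\appendix

\section{Auxiliary results}\label{app}

\begin{lemma}[Moment matching]\label{lem:cara}
For every finite positive measure on a closed cube $Q\subset\R^d$ and every $n\ge1$, there is a positive measure on $Q$ with at most $n^d$ atoms that gives the same integral to every polynomial of degree less than $n$.
\end{lemma}

\begin{proof}
We may assume that the total mass is one. Let $\Phi(y)$ list the nonconstant monomials of degree less than $n$, of which there are at most $n^d-1$. The mean of $\Phi$ lies in the convex hull of the compact set $\Phi(Q)$. By Carath\'eodory's theorem, it is a convex combination of at most $n^d$ points of that set.
\end{proof}

\begin{lemma}\label{lem:log}
For $a\ge0$, $b>0$ and $M\ge1$,
\[
a\log\frac ab-a+b\le(2+4\log M)\,\psi_2(a,b-a)+a\log_+\frac a{Mb}.
\]
\end{lemma}

\begin{proof}
The case $a=0$ is immediate, so by homogeneity we take $a=1$. If $b\ge1$, then $b-1-\log b\le\min\{b-1,(b-1)^2\}$. If $1/2\le b<1$, then $b-1-\log b\le(1-b)^2/b\le2(1-b)^2$. If $b<1/2$, then $\psi_2(1,b-1)\ge1/4$, and the left-hand side is at most $\log M+\log_+\{1/(Mb)\}$.
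\end{proof}

\end{document}
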